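# The Limits of DIFF2: Hessian Heterogeneity and Query Cost in Differentially Private Nonconvex Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the utility $\widetilde O((Ld)^{2/3}/(N\varepsilon)^{4/3})$ of DIFF2 (Murata and Suzuki, 2023) can be improved in its own threat model, where the points sent to the clients must be differentially private. Here $P$ clients hold $n$ records each, $N=nP$, $d$ is the dimension and $L$ is the smoothness. We show that the Hessian heterogeneity $\zeta$, which DIFF2 uses only to save communication, also governs the utility. A new algorithm replaces $L$ by $\min\{L,n\zeta\}$, given logarithmically many clients. A nonconvex lower bound shows that this is optimal among algorithms that evaluate the losses at polynomially many points, as soon as $d\ge\log N$. The lower bound holds in every dimension $d\geq3$. Together with a second algorithm, it shows that in fixed dimension $N^{\Theta(d)}$ evaluation points are necessary and sufficient to raise the exponent $4/3$ by a constant.

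## 1 Introduction

In federated learning, every model that the server broadcasts is seen by all clients and may reveal the records of the others. Differential privacy (DP) limits this leakage at a cost in accuracy. For nonconvex objectives, accuracy is measured by the expected squared gradient norm, called the utility.

Private gradient descent (DP-GD) has utility $\widetilde O(\sqrt d/(N\varepsilon))$. DIFF2 improves this to $\widetilde O(d^{2/3}/(N\varepsilon)^{4/3})$ by perturbing gradient differences. Its authors ask for a lower bound, and two features of their work make the question more specific. First, they assume that the clients have similar Hessians, yet their utility does not depend on this similarity. Second, they target low-dimensional problems, whereas the usual hard instances of nonconvex optimization need a dimension polynomial in the inverse accuracy.

### Main contributions

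**Algorithmic results.** Core-DIFF2 calibrates the noise to the disagreement between the clients' gradient differences. This replaces $L$ by $n\zeta$. Grid Descent trades evaluation points for a better exponent of $N$.

**Lower bound.** One family of hard instances limits both improvements. It matches the dependence on $\zeta$, $n$, $P$, $d$ and $\varepsilon$, and it shows that the number of points used by Grid Descent has the right form.

Table 1 compares the results, with $\Lambda:=\min\{L,n\zeta\}$.

| | Utility | Evaluation points |
|---|---|---|
| DP-GD | $\sqrt d/(N\varepsilon)$ | $\mathrm{poly}(N)$ |
| DIFF2 | $(Ld)^{2/3}/(N\varepsilon)^{4/3}$ | $\mathrm{poly}(N)$ |
| Core-DIFF2 (this paper) | $(n\zeta d)^{2/3}/(N\varepsilon)^{4/3}+d/(N\varepsilon)^2$ | $\mathrm{poly}(N)$ |
| Grid Descent, fixed $d$ (this paper) | $N^{-4/3-\gamma+o(1)}$ | $N^{(1/3+\gamma)d+1}$ |
| Lower bound (Arora et al., 2023) | $d/(N\varepsilon)^2$ | any |
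| Lower bound (this paper) | $(QN^2)^{-\frac7{d-1}}(\Lambda d)^{2/3}/(N\varepsilon)^{4/3}$ | $Q$ |

*Table 1. The gradient bound, the initial gap and factors of $\log(1/\delta)$ are omitted.*

### Related work

**Private nonconvex optimization.** Arora et al. (2023) and Tran and Cutkosky (2022) obtain the exponent $4/3$ without distribution. Lowy et al. (2024) obtain $\widetilde O(d^{4/3}/(N\varepsilon)^2)$ by searching a net of a bounded set that contains a near-minimizer. Grid Descent interpolates between these two exponents.

**Lower bounds.** Arora et al. (2023) prove the convex bound in Table 1. They also give an informal argument for the exponent $4/3$, based on the high-dimensional instances of Arjevani et al. (2023). Menart and Nikolov (2025) bound the running time of convex optimization with private oracles. Our proof combines fingerprinting (Bun et al., 2014), in the score form of Cai et al. (2023), with hidden valleys in the spirit of Vavasis (1993) and Bubeck and Mikulincer (2020).

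**Similar clients.** Hessian similarity is a standard way to save communication (Murata and Suzuki, 2021). Our aggregation rule adapts FriendlyCore (Tsfadia et al., 2022). Guarding many such aggregations with one sparse vector test follows Asi and Liu (2024), who apply it to gradients in user-level convex optimization.

## 2 Problem Setting and Assumptions

**Notation.** $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is a closed ball. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\widetilde O,\widetilde\Theta$ hide only powers of $\log(1/\delta)$. Throughout, $0<\varepsilon\le1$.

### 2.1 Problem Setting

Client $p\in[P]$ holds $n$ records, and $f_p$ is the mean of their losses $\ell(\cdot,z)$. The objective is $f=\frac1P\sum_pf_p$ on $\mathbb R^d$, with initial point $x_0=0$.

**Threat model.** The server is trusted, and the clients see the points at which they are asked to evaluate their losses. A *$Q$-point algorithm* adaptively chooses $X_1,\dots,X_Q\in\mathbb R^d$ and outputs $x^{\rm out}=X_Q$. After each choice it learns the exact value and gradient of every record's loss at that point. It has no other access to the losses, and its computation is unrestricted.

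The algorithm is *private* if $(X_1,\dots,X_Q)$ is $(\varepsilon,\delta)$-DP under the replacement of one record. This is required on all datasets whose losses satisfy Assumptions 2.1 and 2.3. Both DIFF2-GD and DIFF2-BVR-L-SGD are of this type, since their privacy analyses cover all iterates, including the local ones. Client-level privacy is the case $n=1$.

**Performance measure.** The utility is the worst case of $\mathbb E\|\nabla f(x^{\rm out})\|^2$ under the following four assumptions of Murata and Suzuki (2023).

### 2.2 Theoretical Assumptions

**Assumption 2.1.** Every loss is $L$-smooth.

**Assumption 2.2.** $f$ has a minimizer, and $f(x_0)-\min f\le\Delta$.

**Assumption 2.3.** Every loss has gradient norm at most $G$.

**Assumption 2.4.** Every $f_p-f$ is $\zeta$-smooth. For twice differentiable risks, this means $\|\nabla^2f_p-\nabla^2f\|\le\zeta$.

## 3 Proposed Algorithm: Core-DIFF2

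**High-level idea.** After a step of length $h$, the clients' gradient differences can have norm $Lh$, but they lie within $2\zeta h$ of one another. On such inputs one client should move the average by only $O(\zeta h/P)$. This is less than the sensitivity $2Lh/N$ used by DIFF2 when $n\zeta\ll L$. Privacy must also hold when Assumption 2.4 fails, so we discount outlying clients and stop if there are too many.

For vectors $a_1,\dots,a_P$ and a radius $r$, define
$$w_p=\Big(\tfrac3P\,\#\{p':\|a_p-a_{p'}\|\le r\}-2\Big)_+,\qquad \mathrm{CoreMean}=\frac{\sum_pw_pa_p}{\sum_pw_p},$$
with $0/0=0$. The *disagreement* is $(P-\sum_pw_p)/4$.

**Algorithm 1 (Core-DIFF2).** The parameters are $\eta,\sigma_1,\sigma_2$, a restart interval $T$ and the number of rounds $R=JT$. Draw $\nu\sim\mathrm{Lap}(4/\varepsilon)$. For $t=0,\dots,R-1$, broadcast $x_t$ and do the following.

1. If $T$ divides $t$, let $v_t$ be the mean of the $N$ gradients clipped to norm $G$, plus $\mathcal N(0,\sigma_1^2I)$.
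2. Otherwise, let $h_t=\|x_t-x_{t-1}\|$ and $a_p=\nabla f_p(x_t)-\nabla f_p(x_{t-1})$, and use radius $2\zeta h_t$. If the disagreement plus fresh $\mathrm{Lap}(8/\varepsilon)$ noise is at least $P/16+\nu$, stop and output $x_0$. If not, set
$$v_t=v_{t-1}+\mathrm{CoreMean}+\mathcal N(0,\sigma_2^2h_t^2I).$$
3. Set $x_{t+1}=x_t-\eta v_t$.

Output one of $x_0,\dots,x_{R-1}$ uniformly at random.

## 4 Differential Privacy Analysis and Utility Analysis

The proofs for this section are in Appendix A. Put $\mu=\varepsilon/(6\sqrt{\log(2/\delta)})$ and $\rho=\sqrt d/(N\mu)$.

**Proposition 4.1 (Noise level).** If $P\ge256\,\varepsilon^{-1}\log(4RN^2/\delta)$, then Core-DIFF2 is private with
$$\sigma_1^2=\frac{8JG^2}{N^2\mu^2},\qquad \sigma_2^2=\frac{3200R\zeta^2}{P^2\mu^2}.$$

**Theorem 4.2 (Utility bound).** Suppose Assumptions 2.1–2.4 hold, and let
$$\varepsilon_{\rm opt}:=(n\zeta G\Delta)^{2/3}\rho^{4/3}+G^2\rho^2.$$
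There are $\eta,J,T$ with $R=O(\varepsilon_{\rm opt}/(G\rho)^2+L\Delta/\varepsilon_{\rm opt})$ such that, under the conditions of Proposition 4.1, Core-DIFF2 has utility $O(\varepsilon_{\rm opt})$.

*Remark 4.3.* The utility does not involve $L$. The proof uses the smoothness of $f$ only, not that of the individual losses.

## 5 Lower Bound in Every Dimension

We take $\Delta=G^2/L$ in this section. Any other fixed value of $L\Delta/G^2$ changes only the constants. The proofs are in Appendices B–D.

**Theorem 5.1 (Lower bound).** There are absolute constants $c>0$ and $N_0$ such that the following holds. Let $d\ge3$, $N\ge\max\{N_0,\sqrt d/\varepsilon\}$ and $\delta\le N^{-2}$. For every private $Q$-point algorithm, some dataset satisfying Assumptions 2.1–2.4 has
$$\mathbb E\|\nabla f(x^{\rm out})\|^2\ \ge\ c\left[(QN^2)^{-\frac{7}{d-1}}\,\frac{(\Lambda G\Delta d)^{2/3}}{(N\varepsilon)^{4/3}}+\frac{G^2d}{(N\varepsilon)^2}\right].$$

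The hard objective is a chain of bowls joined by narrow valleys. The records tilt each bowl toward its exit, and the exit is invisible until a point lands near it. Passing through $m$ bowls therefore forces the broadcast points to reveal $m$ separate means, each of dimension $d-1$.

When $Q=\mathrm{poly}(N)$ and $d\ge\log N$, the factor involving $Q$ is a constant. Use Theorem 4.2 if $n\zeta\le L$. Otherwise use DIFF2, whose utility for fixed $L,G,\Delta$ is $\widetilde O(d^{2/3}/(N\varepsilon)^{4/3})$. This gives the exact rate.

**Corollary 5.2 (Optimal utility).** Fix $L,G,\Delta$ and $q\ge3$. In the setting of Theorem 5.1, let $\delta>0$, $d\ge\log N$ and $P\ge C\varepsilon^{-1}\log(N/\delta)$ for a large constant $C$. The optimal utility of private $N^q$-point algorithms is
$$\widetilde\Theta\left(\frac{(\min\{L,n\zeta\}\,d)^{2/3}}{(N\varepsilon)^{4/3}}+\frac d{(N\varepsilon)^2}\right).$$

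*Remark 5.3.* DIFF2 is therefore optimal for $\zeta\gtrsim L/n$. Similarity improves the utility below this threshold, and the convex rate is reached at $n\zeta\approx\sqrt d/(N\varepsilon)$. Under client-level privacy, $\zeta$ replaces $L$ outright. Some condition on $P$ is needed, because Assumption 2.4 is vacuous when $P=1$.

The factor involving $Q$ cannot be removed from Theorem 5.1.

**Theorem 5.4 (Grid Descent).** Fix $d,L,G,\Delta,\varepsilon$ and $\gamma\in(0,2/3)$, and let $\delta=N^{-2}$. Under Assumptions 2.1–2.3 and for large $N$, a private algorithm with at most $N^{(1/3+\gamma)d+1}$ points has utility $N^{-4/3-\gamma+o(1)}$.

**Corollary 5.5 (Cost of a better exponent).** Suppose also that $d\ge3$ and that $\zeta>0$ is fixed. Let $q^*$ be the infimum of the $q$ for which private $N^q$-point algorithms attain this utility. Then
$$\frac{\gamma(d-1)}7-2\ \le\ q^*\ \le\ \Big(\frac13+\gamma\Big)d+1 .$$

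## 6 Conclusion and Future Work

For polynomially many broadcast points and $d\ge\log N$, we determined the optimal utility as a function of the Hessian heterogeneity. In fixed dimension, we showed that improving the exponent of DIFF2 costs $N^{\Theta(d)}$ points.

Two questions remain open. The coefficients of $d$ in Corollary 5.5 do not match. Also, our lower bound uses the privacy of the evaluation points, so it does not cover a curator who evaluates the losses in secret and releases only the output.

## A Analysis of Core-DIFF2

**Lemma A.1 (Sensitivity).** Let $P\ge16$, and change one $a_p$. The disagreement changes by at most $1$. If $\sum_pw_p\ge P/2$ before the change, then CoreMean moves by at most $20r/P$.

*Proof.* Every other weight changes by at most $3/P$, which gives the first claim. The measure $\sum_pw_p\delta_{a_p}$ changes by at most $5$ in $\ell_1$, so its normalization changes by at most $10/P$ in total variation.

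Take one atom from before the change and one from after. Each is within $r$ of more than $2P/3$ entries of its list. Hence both are within $r$ of a common unchanged entry, and they are at most $2r$ apart. Coupling the normalized measures gives the second claim. ∎

**Proof of Proposition 4.1.** Let $\mathcal L$ be the event that all Laplace variables are less than $P/32$ in absolute value. It fails with probability at most $(R+1)e^{-\varepsilon P/256}\le\delta/(2N^2)$. Call a difference round *safe* if $\sum_pw_p\ge P/2$. On $\mathcal L$, every round that passes the test is safe.

Fix adjacent datasets $D,D'$. The transcript consists of the $v_t$ and the stopping time. Its density is a product of Gaussian densities, multiplied by the probability of the test outcomes. For a fixed transcript, the tests are AboveThreshold on queries of sensitivity $1$. This second factor therefore changes by at most $e^{\varepsilon/2}$ (Dwork and Roth, 2014, Theorem 3.23).

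Let $Z$ be the Gaussian log-likelihood ratio, summed over the restarts and the completed rounds that are safe for $D$. By Lemma A.1, the squared standardized mean shifts in these rounds sum to at most
$$J\frac{(2G/N)^2}{\sigma_1^2}+R\frac{(40\zeta/P)^2}{\sigma_2^2}=\mu^2.$$
Conditioning round by round gives $\mathbb E_De^{sZ}\le e^{s(s+1)\mu^2/2}$ for $s>0$. Thus $Z\le\mu^2/2+\mu\sqrt{2\log(2/\delta)}\le\varepsilon/2$, except with probability $\delta/2$. The total privacy loss exceeds $\varepsilon$ with probability at most $\delta$. ∎

**Proof of Theorem 4.2.** Increase $\zeta$ if necessary so that $n\zeta\Delta\ge G^2\rho$. This at most doubles $\varepsilon_{\rm opt}$.

By Assumption 2.4 all weights equal $1$, so the algorithm does not stop on $\mathcal L$. Stopping contributes at most $G^2/N^2\le G^2\rho^2$ to the utility, and we may analyze the run without the test.

Let $\mathrm{err}_t=v_t-\nabla f(x_t)$, the sum of the noise since the last restart. For $\eta\le1/(2L)$, smoothness gives
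$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|^2-\tfrac1{4\eta}h_{t+1}^2+\tfrac\eta2\|\mathrm{err}_t\|^2.$$
The noise terms are martingale differences, so
$$\sum_t\mathbb E\|\mathrm{err}_t\|^2\le Rd\sigma_1^2+Td\sigma_2^2\sum_t\mathbb Eh_t^2.$$
Set $\eta R=\sqrt J/(80n\zeta\rho)$. Then $\eta^2Td\sigma_2^2=1/2$, and the terms in $h_t$ cancel upon summation. The utility is at most
$$\frac{2\Delta}{\eta R}+d\sigma_1^2=\frac{160\,n\zeta\Delta\rho}{\sqrt J}+8JG^2\rho^2.$$
Take $J=\lceil(n\zeta\Delta/(G^2\rho))^{2/3}\rceil$, and the least $T$ for which $\eta\le1/(2L)$. Then $J=O(\varepsilon_{\rm opt}/(G\rho)^2)$ and $\eta R=\Theta(\Delta/\varepsilon_{\rm opt})$, which gives both claims. ∎

## B The Hard Objective

Let $k=d-1$, and write $x=(t,y)\in\mathbb R\times\mathbb R^k$. The parameters are an integer $m\ge1$, a number $K\ge K_0$ and a slope $\beta>0$ with
$$100\beta K^2m\le1.\tag{1}$$
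Here $K_0$ is a sufficiently large absolute constant.

### B.1 Construction

Given $\theta_0,\dots,\theta_{m-1}\in\mathbb R^k$ of norm at most $1/4$, define directions, centers and exits by
$$u_j=(1,\theta_j),\qquad c_0=0,\quad c_{j+1}=c_j+K^2u_j,\qquad e_j=c_j+Ku_j.$$
Let $\mathcal C_0=\mathbb R^d$. For $1\le j\le m$, let $\mathcal C_j$ be the convex hull of $e_{j-1}$ and $B(c_j,20K)$. Put $s_j=\mathrm{dist}(\cdot,\mathcal C_j)$ and $A_j=\{s_j\le7\}$.

Let $b$ be the Huber function with $b(0)=0$ whose gradient at $x$ is the projection of $x/K$ onto $B(0,4)$. Define
$$g_j(x)=\beta b(x-c_j)+16\beta K^2s_j(x)+(s_j(x)-5)_+-70\beta K^2j,\qquad g=\min_{0\le j\le m}g_j.$$
These functions are $2$-Lipschitz. We smooth them with the operator of Lasry and Lions (1986),
$$\mathsf Sg(x)=\sup_a\inf_{a'}\big[g(x+a+a')+3\|a'\|^2-6\|a\|^2\big].$$

**Lemma B.1.** If $g$ is $2$-Lipschitz, then $\mathsf Sg$ is $2$-Lipschitz and $12$-smooth, and $g-1\le\mathsf Sg\le g$. Near $x$, it depends only on the restriction of $g$ to $B(x,1)$. If $g$ has slope at least $\omega$ in a unit direction $v$ throughout $B(x,1)$, then $\langle\nabla\mathsf Sg(x),v\rangle\ge\omega$.

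*Proof.* The optimizers satisfy $\|a'\|\le1/3$ and $\|a\|\le1/6$. Restricting to these ranges gives the Lipschitz, locality and slope claims. The choices $a=0$ and $a'=-a$ give the two value bounds.

The function $\mathsf Sg+6\|x\|^2$ is a supremum of affine functions. Let $\bar g(u)=\inf_{a'}[g(u+a')+3\|a'\|^2]$. Then
$$\mathsf Sg(x)-6\|x\|^2=\sup_u\big[(\bar g(u)-3\|u\|^2)-3\|u-2x\|^2\big].$$
The bracket is jointly concave, so the left side is concave. These two facts give $12$-smoothness. ∎

Fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,4]$, vanishes on $[20,\infty)$ and satisfies $|s\chi'(s)|\le1$. It exists because $\log5>1$. The field $\Psi(x)=\chi(\|x\|/K)x$ has a Jacobian of norm at most $1$, and this Jacobian is $O(1/K)$-Lipschitz.

A record is $z=(z_0,\dots,z_{m-1})\in(\mathbb R^k)^m$, and its loss is
$$\ell(x,z)=\mathsf Sg(x)+\Gamma(x,z),\qquad\Gamma(x,z)=-\beta\sum_{j<m}\langle(1,z_j),\Psi(x-c_j)\rangle.$$
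The summands of $\Gamma$ have disjoint supports, contained in the balls $B(c_j,20K)$.

Let $z_{ij}$ be component $j$ of record $i$, with client means $\bar z_j^{(p)}$ and overall mean $\bar z_j$. Call a dataset *regular* if, for all $i,j,p$,
$$\|z_{ij}\|\le\frac2\beta,\qquad\|\bar z^{(p)}_j-\bar z_j\|\le\frac2{n\beta},\qquad\|\bar z_j-\theta_j\|\le\frac1K.$$
The first condition makes each loss $5$-Lipschitz and $13$-smooth. The second makes $f_p-f$ $(1/n)$-smooth. On a regular dataset $f$ is coercive, and
$$f(0)-\min f\le70\beta K^2m+1\cdot 22\beta K\le100\beta K^2m,$$
since $\mathsf Sg\ge\inf g\ge-70\beta K^2m$, $f(0)\le0$ and $|\Gamma(\cdot,\bar z)|\le22\beta K$.

### B.2 Geometry

For $x-c_j=(t,y)$, define $\mathrm{dir}_j(x)=y/t$ if $t>0$, and $\mathrm{dir}_j(x)=0$ otherwise. This map depends only on $\theta_0,\dots,\theta_{j-1}$.

**Lemma B.2 (Valleys are narrow).** If $x\in A_{j+1}$, then $x=c_j+\tau u_j+w$ with $\tau\ge K$ and $\|w\|\le27\tau/K$. Consequently $\|\mathrm{dir}_j(x)-\theta_j\|\le30/K$.

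*Proof.* Write $x=e_j+\lambda(c_{j+1}-e_j)+w$ with $\lambda\in[0,1]$ and $\|w\|\le20K\lambda+7$. Then $\tau=K+\lambda(K^2-K)\ge\max\{K,\lambda K^2\}$, which gives the first claim. For $w=(w_t,w_y)$, the second follows from $\mathrm{dir}_j(x)-\theta_j=(w_y-w_t\theta_j)/(\tau+w_t)$. ∎

**Lemma B.3 (No early stationary point).** On a regular dataset, $\|\nabla f(x)\|\ge\beta/K$ for every $x\notin A_m$.

*Proof.* Since $b$ is $4$-Lipschitz and $\|u_j\|\le1.04$, the bowl terms of $g_j$ and $g_l$ differ by at most $5\beta K^2|j-l|$. With (1), this gives two comparisons on $B(x,1)$:

- **(i)** If $s_l(x)>7$, then $g_l>g_0$.
- **(ii)** If $s_j(x)\le3$, then $g_j\le g_l$ for all $l<j$.

Let $j<m$ be the largest index with $x\in A_j$. By (i), the pieces above $j$ can be dropped from the minimum on $B(x,1)$. Set $i=j$ if $s_j(x)\le3$, and $i=j-1$ otherwise. In both cases $s_{i+1}(x)>3$, so $\|x-e_i\|>3$. Put
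$$v=\frac{x-e_i}{\|x-e_i\|},\qquad\omega=\frac\beta K-\langle\nabla\Gamma(x,\bar z),v\rangle\le2\beta.$$
By Lemma B.1, it suffices to show that every piece that cannot be dropped has slope at least $\omega$ along $v$ on $B(x,1)$.

*The piece $g_i$.* The function $s_i$ is convex and vanishes on $B(e_i,1)$. It is therefore nondecreasing along $v$ on $B(x,1)$. On that ball, $\nabla b(\cdot-c_i)$ is within $1/K$ of its value at $x$.

If $\|x-c_i\|\le4K$, then
$$\beta\nabla b(x-c_i)+\nabla\Gamma(x,\bar z)=\beta\big[(x-e_i)/K-(0,\bar z_i-\theta_i)\big].$$
The inner product of this vector with $v$ is at least $2\beta/K$, so the slope of $g_i$ is at least $\omega$.

If $\|x-c_i\|>4K$, the angle between $x-c_i$ and $v$ is at most $\arcsin0.26$. Then $\langle\nabla b(x-c_i),v\rangle\ge3$, and the slope is at least $2\beta$.

When $i=j$, comparison (ii) finishes the proof. Assume now that $i=j-1$.

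*The piece $g_j$.* We have $s_j>2$ on $B(x,1)$, $s_j\le1$ on $B(e_i,1)$, and $\|x-e_i\|\le2K^2$. By convexity, $s_j$ has slope at least $1/(2K^2)$ along $v$ on $B(x,1)$. So $g_j$ has slope at least $8\beta-4\beta\ge\omega$.

*The pieces below $i$.* If $s_i(x)\le3$, they are dropped by (ii). Otherwise $i\ge1$ and $\|x-c_i\|>20K$. Comparing first coordinates shows that $s_l(x)>7$ for $1\le l<i$, so only $g_0$ remains.

In the representation $x=c_i+\tau u_i+w$ of Lemma B.2, we now have $\tau\ge2K$. Hence both $x$ and $x-e_i=(\tau-K)u_i+w$ are within angle $O(1/K)$ of the cone $\{\|y\|\le t/4\}$. The angle between them is thus at most $30^\circ$. Since $\|x\|>4K$, we get $\langle\nabla b(x),v\rangle\ge3$, and $g_0$ has slope at least $2\beta$. ∎

## C Proof of Theorem 5.1

It suffices to prove each of the two terms separately.

**The convex term.** Bassily et al. (2014, Lemma 5.1) show the following for $\delta=o(1/N)$. Any $(\varepsilon,\delta)$-DP estimator of the mean $\bar z$ of $N$ unit vectors in $\mathbb R^d$ has, on some dataset, error $\Omega(\min\{1,\sqrt d/(N\varepsilon)\})$ with probability at least $1/3$.

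Take $\ell(x,z)=h(x)-\frac G2\langle z,x\rangle$, where $\nabla h(x)$ is the projection of $Lx$ onto $B(0,G/2)$. All four assumptions hold, even with $\zeta=0$. The estimator $2\nabla h(x^{\rm out})/G$ has error $2\|\nabla f(x^{\rm out})\|/G$. This proves the second term.

**Step 1: parameters.** Multiply the losses of Appendix B by $G^2/(13\Lambda)$ and stretch space by $G/\Lambda$. Gradients are multiplied by $G/13$. Regular datasets then satisfy Assumptions 2.1–2.4, provided that
$$100\beta K^2m\le D:=\Lambda\Delta/G^2\le1.\tag{2}$$
We work in the unscaled units, and set
$$\rho_0=\frac{\sqrt k}{N\varepsilon},\quad K=K_0(QN^2)^{2/k},\quad\beta=\frac{(D\rho_0^2)^{1/3}}{100K^{3/4}},\quad m=\Big\lceil\big(36\beta K^{1/8}/\rho_0\big)^2\Big\rceil.$$
Up to an absolute constant, the first term of the theorem equals $G^2(\beta/K)^2$. If $\beta/K<\rho_0$, it follows from the convex term. So assume $\beta/K\ge\rho_0$. Then (2) holds, $N\beta\ge K$, and $m\le N$.

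Suppose for a contradiction that a private algorithm has utility at most $10^{-6}(\beta/K)^2$ on all regular datasets. Below, an event is *rare* if its probability tends to zero uniformly as $K_0$ grows.

**Step 2: a random dataset.** Draw all coordinates of the $\theta_j$ independently, with density $a^{-1}\cos^2(\pi s/(2a))$ on $[-a,a]$, where $a=1/(4\sqrt k)$. The density $\varphi$ of $\theta_j$ satisfies
$$\mathbb E\|\nabla\log\varphi\|^2=(4\pi k)^2,\qquad\Pr[\theta_j\in B(y,s)]\le(17s)^k\quad\text{for all }y,s.\tag{3}$$
The second bound holds because the unit ball has volume at most $(2\pi e/k)^{k/2}$.

Let $\sigma=1/(\beta K^{1/8}\sqrt k)$, and let $\mathbf 1_p\in\mathbb R^N$ indicate the records of client $p$. Define
$$\Omega=\sigma^{-2}\Big(I+\sum_p\mathbf 1_p\mathbf 1_p^\top+\mathbf 1\mathbf 1^\top\Big).$$
Set $z_{ij}=\theta_j+\xi_{ij}$, where each coordinate of $(\xi_{ij})_{i\le N}$ has law $\mathcal N(0,\Omega^{-1})$, independently over coordinates and over $j$.

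This correlation keeps the clients similar. Each $\xi_{ij}$, each client sum and each total sum has coordinate variance at most $\sigma^2$. By Gaussian concentration, each of these at most $3N^2$ vectors has norm above $1/\beta$ with probability at most $e^{-k(K^{1/8}-1)^2/2}\le K^{-k}$. Since $N\beta\ge K$, irregular datasets are rare. To keep every loss admissible, we project $z_{ij}$ onto $B(0,2/\beta)$ before using it in the loss.

A single record nevertheless remains uncertain given the others. Define the scores $Y_{ij}=\sum_{i'}\Omega_{ii'}\xi_{i'j}$ and $Y_i=(Y_{ij})_{j<m}$. Because $\mathrm{Cov}(\Omega\xi,\xi)=I$,
$$Y_i\sim\mathcal N(0,3\sigma^{-2}I)\ \text{ is independent of $\theta$ and of all records other than $i$.}\tag{4}$$

**Step 3: bowls cannot be skipped.** For $j<m$, let *run $j$* be the run of the algorithm, with the same coins, on losses from which the pieces $g_l$ and the summands of $\Gamma$ with index $l>j$ are deleted. Run $j$ depends on $\theta_j$ only through $(z_{ij})_i$. It is independent of the later $\theta_l$.

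By comparison (i) and Lemma B.1, the deletion changes no value or gradient outside $\bigcup_{l>j}A_l$. So run $j$ agrees with the real run up to and including its first point in that union.

Let $E_j$ be the event that run $j$ has no point in any $A_l$ with $l\ge j+2$. Lemma B.2 and (3) give
$$\Pr[E_j^c]\le Qm(510/K)^k\le(510/K_0)^2N^{-3}.\tag{5}$$
By Lemma B.3 and Markov's inequality, the real output lies in $A_m$, apart from a rare event and an event of probability $10^{-6}$. When this happens and $E_j$ holds, run $j$ has a point in $A_{j+1}$.

**Step 4: extracting one estimate from $Q$ points.** We use half of $\theta_j$ to identify a good point, and then estimate the other half.

Let $\Pi$ project onto an independent uniformly random subspace of $\mathbb R^k$ of dimension $\lfloor k/2\rfloor$. Put $\Pi^\perp=I-\Pi$. Say that $x$ *matches* if $\|\Pi^\perp(\mathrm{dir}_j(x)-\theta_j)\|\le30/K$. Every point of $A_{j+1}$ matches.

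For a fixed unit vector $u$, we have $\Pr[\|\Pi^\perp u\|\le s]\le(3s)^{\lceil k/2\rceil}$ (Dasgupta and Gupta, 2003, Lemma 2.2). So the probability that run $j$ has a matching point with $\|\mathrm{dir}_j(x)-\theta_j\|>10^{-3}$ is at most $Q(9\cdot10^4/K)^{k/2}$. This event is rare.

Let $M_j$ be $\mathrm{dir}_j$ of the first matching point of run $j$, projected onto $B(0,1/4)$. Set $M_j=0$ if no point matches. Put $\phi_j=\Pi(M_j-\theta_j)$. Then $\|\phi_j\|\le1/2$, and for large $K_0$,
$$\mathbb E\|\phi_j\|^2\le10^{-5}.\tag{6}$$
Define $\hat\phi_j$ in the same way from the real run. On $E_j$ the two runs agree through the first match, or entirely if there is none. Hence $\hat\phi_j=\phi_j$ on $E_j$.

**Step 5: accuracy forces correlation.** Condition on $\Pi$, the coins and all variables with index below $j$. Then $M_j$ is a function of $(z_{ij})_i$ and $\Pi^\perp\theta_j$. The log joint density of $\theta_j$ and $(z_{ij})_i$ has $\theta_j$-gradient $\nabla\log\varphi(\theta_j)+\sum_iY_{ij}$. Integration by parts along the range of $\Pi$ gives
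$$\mathbb E\Big\langle\phi_j,\ \nabla\log\varphi(\theta_j)+\sum_iY_{ij}\Big\rangle=\lfloor k/2\rfloor\ge k/3.$$
There is no boundary term, because $\varphi$ is $C^1$ with compact support.

By (3), (6) and Cauchy–Schwarz, the term with $\varphi$ is at most $k/12$. By (5), replacing $\phi_j$ with $\hat\phi_j$ changes the other term by at most $N\sqrt{\Pr[E_j^c]}\,\sqrt{3k}/\sigma\le k/20$. Summing over $j$, with $\hat\phi=(\hat\phi_j)_{j<m}$, we obtain
$$\sum_{i=1}^N\mathbb E\langle\hat\phi,Y_i\rangle\ge\frac{mk}5.\tag{7}$$

**Step 6: privacy limits correlation.** Let $\hat\phi'$ be computed like $\hat\phi$, but with record $i$ replaced by $z=0$. Given $\theta$, $\Pi$ and the data, $\langle\hat\phi,Y_i\rangle$ is a function of the broadcast points, bounded by $\sqrt m\|Y_i\|$. Applying DP to its positive and negative parts gives
$$\mathbb E\langle\hat\phi,Y_i\rangle\le\mathbb E\langle\hat\phi',Y_i\rangle+(e^\varepsilon-1)\,\mathbb E|\langle\hat\phi',Y_i\rangle|+2\delta\sqrt m\,\mathbb E\|Y_i\|.$$
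By (4), the first term is zero and the second is at most $2\varepsilon\sqrt{3m}/\sigma$. The third has the same bound, because $\sqrt{mk}\le51\beta K^{1/8}N\varepsilon\le N\varepsilon$ and $\delta\le1/N$.

With (7), this gives $mk/5\le7N\varepsilon\sqrt m/\sigma$. Equivalently, $\sqrt m\le35\beta K^{1/8}/\rho_0$, which contradicts the choice of $m$. ∎

## D Proof of Theorem 5.4

Set
$$\alpha=N^{-2/3-\gamma/2},\qquad S=\Big\lfloor\frac{(N\alpha)^2}{\log^4N}\Big\rfloor,\qquad\lambda=\lceil e^{\sqrt{\log N}}\rceil,$$
and let $\alpha_i=3^i\alpha$ and $r_i=2\Delta\lambda^{-i}/(\alpha S)$. Let $I=O(\sqrt{\log N})$ be the first index with $r_I\le\alpha$.

**Algorithm 2 (Grid Descent).** Start from $x=x_0$ at level $i=0$, and repeat the following.

1. Broadcast a regular grid of the cube $x+[-r_i,r_i]^d$ that includes its center and corners. Use the coarsest such grid whose spacing $s$ satisfies $Lds^2/8\le\alpha_ir_i/4$.
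2. Give each grid point $y$ the score $f(y)-f(x)$. Add an option "next level" with score $-\frac32\alpha_ir_i$.
3. Select an option of low score by the exponential mechanism with parameter $\varepsilon_0=\varepsilon/\sqrt{8S\log(1/\delta)}$. Move to $y$ or increase $i$ accordingly.

Output $x$ upon leaving level $I$, or after $S$ selections.

**Privacy and cost.** The scores have sensitivity at most $2G\sqrt d\,r_i/N$, and all broadcast points are determined by the selections. Advanced composition gives privacy (Dwork and Roth, 2014, Corollary 3.21). Each grid has $O(1+\sqrt{r_0/\alpha})=N^{1/3+\gamma+o(1)}$ points per side. Since $S\le N^{2/3}$, the stated number of points suffices.

**Utility.** With probability at least $1-N^{-2}$, every selected score is within $O(r_i\log N/(N\varepsilon_0))\le\alpha_ir_i/4$ of the minimum. Work on this event. Each move then lowers $f$ by at least $\alpha_ir_i$.

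Every point of the cube is a convex combination of the corners of its cell. By smoothness, one of these corners has value at most $Lds^2/8$ above the value at that point. So upon leaving level $i$,
$$f(y)\ge f(x)-2\alpha_ir_i\qquad\text{for all }y\in x+[-r_i,r_i]^d.\tag{8}$$

Level $0$ has at most $\Delta/(\alpha r_0)=S/2$ moves. Level $i+1$ has fewer than $\lambda$ moves, because $\lambda$ moves would stay in the cube of (8) and lower $f$ by $3\alpha_ir_i$. Hence the algorithm leaves level $I$ within $S/2+1+\lambda I\le S$ selections.

Finally, apply (8) at level $I$ to a step of length $r_I$ against the gradient. This gives
$$\|\nabla f(x)\|\le2\alpha_I+Lr_I/2=\alpha N^{o(1)}.$$
The failure event adds at most $G^2/N^2$ to the utility. ∎
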